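\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\newcommand{\E}{\mathrm{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\eps}{\varepsilon_n}
\newcommand{\tO}{\widetilde O_P}
\DeclareMathOperator{\Dir}{Dir}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\re}{Re}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\title{Efficient Estimation without an Oracle in the Attractor-Based Coevolving Dot Product Random Graph Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\allowdisplaybreaks
\maketitle

\begin{abstract}
\noindent We estimate the flocking and polarization coefficients in the coevolving dot product graph model of Yang and Sussman. Their guarantee for network data has rate $n^{-1/2}\log^2 n$. It requires dense graphs, Dirichlet concentration parameters above $2$, and an oracle that aligns the spectral embeddings with the true latent positions. We construct an estimator that uses only two consecutive graphs and the group labels. It is $\sqrt n$-consistent and asymptotically normal, with no restriction on the concentration parameters, for degrees from order $n$ down to $(\log n)^{1+c}$. We prove a matching local asymptotic minimax lower bound, including the constant, and determine exactly when the unknown alignment increases the variance. We assume two explicit identifiability conditions and show that neither can be dropped.
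\end{abstract}

\section{Introduction}

When a network is observed repeatedly, its groups may draw together (flocking) or move apart (polarizing). Coevolving latent space models describe both behaviors by letting each node move in response to the average positions of its neighbors, called attractors. Zhu et al.\ \cite{CLSNA} introduced a model of this kind, and large-network limits of related models are derived in \cite{GSS,GS}.

Yang and Sussman \cite{YS} built such a model on the random dot product graph (RDPG). Positions lie in a simplex and evolve by a Dirichlet regression with coefficient $\beta\in\R^4$. They show that the maximum likelihood estimator is asymptotically normal if the positions are observed \cite[Theorem 5]{YS}. Their main result for network data is that substituting the adjacency spectral embedding (ASE) moves this estimator by $O_P(n^{-1/2}\log^2n)$ \cite[Theorem 7, Corollary 2]{YS}. That bound exceeds the standard error, so it gives no limit law. Its proof needs every concentration parameter to exceed $2$. It also needs an oracle to rotate each embedding onto the true positions. They leave estimation without the oracle open, and ask when it is as accurate as estimation with the oracle. We know of no later work that settles either question.

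Related results do not cover this problem. Athreya et al.\ \cite{ATPP} use the ASE to estimate the parameters of a latent distribution on a curve. Chang and Paul \cite{CP} and Hayes and Levin \cite{HL26} obtain normal limits in linear peer-effect models with embedded covariates. There the response is observed, and the unknown rotation is absorbed into a coefficient. Here the response is latent too, and the Dirichlet family is not closed under rotation. Dalla Riva \cite{DR} discusses the obstacles that such rotations create for RDPG dynamics. Sparsity is a further difficulty. For example, the sufficient condition in \cite[Example 2.21]{LL} for neglecting the bias of embedded covariates is that degrees grow faster than $\sqrt n$.

We give an estimator that needs no oracle, find its limit law, and prove that it is optimal. These results are new already for the dense model of \cite{YS}, and they hold with the same covariance for degrees as small as $(\log n)^{1+c}$.

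Section \ref{sec:model} defines the model, Section \ref{sec:method} constructs the estimator, and Section \ref{sec:results} states the results. Section \ref{sec:disc} discusses their limits. The main proofs are in Appendix \ref{app:main} and the supporting lemmas are in Appendix \ref{app:lemmas}.

\section{The Dynamic Model and Related Definitions}\label{sec:model}

\begin{table}[h]
\centering
\begin{tabular}{c|l}
\textbf{Notation}&\textbf{Definition}\\\hline
$z^*$ & $(z,\,1-\one^\top z)\in\R^{p+1}$, for $z\in\R^p$\\
$\Delta$ & The simplex $\{z:z^*\ge0\}$; its facet $j\le p+1$ is $\{z\in\Delta: z^*_j=0\}$\\
$u_j$, $J$ & $u_j=e_j$ for $j\le p$ and $u_{p+1}=-\one$; the matrix $J$ has rows $u_j^\top$\\
$O_p$, $\mathfrak s_p$ & The orthogonal and the skew-symmetric $p\times p$ matrices\\
$\eta(b,x)$ & $b_1x_1^*+b_2x_2^*+b_3x_3^*+b_4\one$, for $b\in\R^4$ and $x=(x_1,x_2,x_3)\in\R^{p\times3}$\\
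$\sigma(b,x)$ & The softmax of $\eta(b,x)$, which does not involve $b_4$\\
$d$, $\eps$ & $d=n\rho$ and $\eps=(nd)^{-1/2}$\\\hline
\end{tabular}
\caption{Notation. Norms $|\cdot|$ are Euclidean.}
\end{table}

Fix a dimension $p\ge2$ and a number of groups $K\ge2$. Let $\mathcal M$ be the set of laws on $\{1,\dots,K\}\times\Delta$ with an almost everywhere positive density. The labels and initial positions $(\pi_i,Z_{i,0})$, $i\le n$, are i.i.d.\ from an unknown $\nu\in\mathcal M$. This includes the Dirichlet mixtures of \cite{YS}, with a mixing law that may depend on the group.

For $t=0,1$, the graph $Y_t$ is undirected and has no loops. Given the past and the current positions, its edges are independent with
\[
Y_{ij,t}\sim\mathrm{Ber}(\rho\,Z_{i,t}^\top Z_{j,t}).
\]
The factor $\rho=\rho_n\le1$ is known, and \cite{YS} has $\rho=1$. We assume throughout that
\[
d=n\rho\ge(\log n)^{1+c_0}\quad\text{for a fixed }c_0>0 .
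\]
The within-group attractor of node $i$ is $A_i^w=N_i^w/\delta_i^w$, with $0/0=0$, where
\[
\delta^w_i=\frac1d\sum_{j:\pi_j=\pi_i}Y_{ij,0},\qquad N_i^w=\frac1d\sum_{j:\pi_j=\pi_i}Y_{ij,0}Z_{j,0}.
\]
Summing over $\pi_j\ne\pi_i$ instead defines $\delta_i^b$, $N_i^b$ and the between-group attractor $A_i^b$. Put $X_i=(Z_{i,0},A_i^w,A_i^b)$. Given all variables at time $0$, the new positions are independent with
\[
Z_{i,1}^*\sim\Dir\big(\exp\eta(\beta,X_i)\big).
\]
We observe $Y_0$, $Y_1$ and the labels. The sign of $\beta_3$ separates flocking from polarization.

To describe the limiting design, let $(\pi,Z)\sim\nu$ and set
\[
m_k=\E[Z1_{\pi=k}],\quad M_k=\E[ZZ^\top1_{\pi=k}],\quad m_{-k}=\sum_{l\ne k}m_l,\quad M_{-k}=\sum_{l\ne k}M_l,
\]
\[
X=(Z,a^w,a^b),\qquad a^w=\frac{M_\pi Z}{m_\pi^\top Z},\qquad a^b=\frac{M_{-\pi}Z}{m_{-\pi}^\top Z}.
\]
Each $m_k$ is interior to $\Delta$ and each $M_k$ is positive definite. In particular $\tau=\min_{k,l}m_k^\top m_l>0$. Finally let $\alpha=\exp\eta(\beta,X)$ and $\alpha_+=\one^\top\alpha$, and let $Z'^*\sim\Dir(\alpha)$ given $(\pi,Z)$.

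\section{Methodology}\label{sec:method}

\subsection{Overview}

We treat the two unknown rotations as parameters of the regression. The Dirichlet score is singular on the boundary of $\Delta$, so we replace it by a polynomial approximation. We then estimate the resulting estimating equation from the graphs, with error of order $\eps=o(n^{-1/2})$. This last step must allow for the fact that the same edges locate a node and determine its attractors.

Several ingredients are borrowed. The initial alignment uses the simplex penalty of \cite{YS}. We embed nodes out of sample, as in \cite{OOS}, and calibrate with a three-view moment identity, as in \cite{AHK}. The product \eqref{eq:F} is a Bernoulli version of the Poisson estimator of an exponential \cite{BPRF}. Correcting an estimating equation for measurement error and Fourier deconvolution are classical \cite{Stef,SC}. So is reaching efficiency through optimal instruments and a growing set of moments \cite{Cham,Newey}.

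\subsection{Estimating the Latent Positions}

The following is done for each graph, and we suppress $t$. Split the nodes by residue modulo $3$ into folds $S_1,S_2,S_3$, and write $S_4=S_1$. For $j\in S_a$, let $U_j$ be row $j$ of the $p$-dimensional ASE of $\rho^{-1}Y[S_a,S_a]$, projected onto the unit ball. For $a\ne a'$ put
\[
\widehat Q_{aa'}=\frac1{nd}\sum_{i\in S_a,\,j\in S_{a'}}Y_{ij}U_iU_j^\top .
\]
Let $\widehat G_1$ be the positive square root of the symmetric part of $\widehat Q_{12}\widehat Q_{32}^{-1}\widehat Q_{31}$, and let $\widehat G_a=\widehat Q_{a1}\widehat G_1^{-1}$ for $a=2,3$. For $i\in S_a$ define
\begin{equation}\label{eq:F}
\widehat V_i=\widehat G_a^{-1}U_i,\qquad
\widehat F_i(\zeta)=\prod_{j\in S_{a+1}}\Big(1+\frac{Y_{ij}\,\zeta^\top\widehat V_j}{d}\Big)\quad(\zeta\in\mathbb C^p),\qquad
\widehat z_i=\nabla\widehat F_i(0).
\end{equation}
We will show that $\widehat F_i(\zeta)$ is nearly unbiased for $\exp(\zeta^\top WZ_i)$, where $W=W_t\in O_p$ is an unknown matrix defined in Lemma \ref{lem:frame}. Its derivatives at $0$ therefore estimate the monomials in $WZ_i$.

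\subsection{Estimating Averages over the Design}

This subsection concerns time $0$. Put
\[
o_i=(\widehat z_i,\delta_i^w,\delta_i^b),\qquad \xi_i=(o_i,\,WZ_i,\,WN_i^w,\,WN_i^b)\in\R^{4p+2}.
\]
Only $o_i$ is observed. We wish to estimate $n^{-1}\sum_{i:\pi_i=k}f(\xi_i)$ for a function $f(\xi)=\int\widetilde f(\omega)e^{\ii\omega^\top\xi}\,d\omega$.

Split $\omega=(\omega_1,\dots,\omega_6)$ according to the six blocks of $\xi_i$, and fix a fold $a$ and a group $k$. Set $(\phi_j,\lambda_j)=(\omega_2,\omega_5)$ if $\pi_j=k$ and $(\phi_j,\lambda_j)=(\omega_3,\omega_6)$ otherwise. Then add $\omega_1^\top\widehat V_j$ to $\phi_j$ if $j\in S_{a+1}$. With these choices, every $i\in S_a$ in group $k$ satisfies
\begin{equation}\label{eq:phase}
\omega^\top\xi_i=\omega_4^\top WZ_i+\frac1d\sum_jY_{ij}(\phi_j+\lambda_j^\top WZ_j).
\end{equation}
Fix $\kappa\in(2/(2+c_0),1)$ and let $T=(2\log n)^{1/\kappa}$, so that $T^{2-\kappa}=o(d)$. Define
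\begin{align*}
\widehat\zeta_{ak}(\omega)&=\ii\omega_4+\frac dn\sum_{j=1}^n\Big\{e^{\ii\phi_j/d}\,\nabla\widehat F_j(\ii\lambda_j/d)-\nabla\widehat F_j(0)\Big\},\\
\widehat{\mathbb P}_kf&=\int_{|\omega|\le T}\widetilde f(\omega)\,\frac1n\sum_{a=1}^3\ \sum_{i\in S_a:\,\pi_i=k}\widehat F_i\big(\widehat\zeta_{ak}(\omega)\big)\,d\omega .
\end{align*}
By conjugate symmetry, $\widehat{\mathbb P}_kf$ is real when $f$ is. Its error will be controlled by the norm
\[
\|f\|_\kappa=\sup_\omega e^{|\omega|^\kappa}|\widetilde f(\omega)|.
\]

\subsection{Regression Framework}

A parameter $\theta=(b,R_0,R_1)\in\R^4\times O_p\times O_p$ specifies the law of a response $y\in\R^p$ at a design $x$ through
\[
(R_1y)^*\sim\Dir\big(\exp\eta(b,R_0x)\big).
\]
For $h=(g,\Omega_0,\Omega_1)$ in the Euclidean space $\mathcal H=\R^4\times\mathfrak s_p\times\mathfrak s_p$, write $\theta\oplus h=(b+g,e^{\Omega_0}R_0,e^{\Omega_1}R_1)$. Let $q_L(y)=(y^\gamma)_{1\le|\gamma|\le L}$ be the vector of monomials of degree at most $L$. Denote its mean by $\mu_L(\theta,x)$ and its covariance, which is positive definite, by $\Gamma_L(\theta,x)$. Let $D_L(\theta,x)$ be the derivative of $h\mapsto\mu_L(\theta\oplus h,x)$ at $0$. All three are explicit analytic functions. Our estimate of the monomials of node $i$ is $\widehat q_i=(\partial^\gamma\widehat F_{i,1}(0))_{1\le|\gamma|\le L}$.

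Let $\widehat m_k$, $\widehat M_k$ and $\widehat\tau$ be the sample versions of $m_k$, $M_k$ and $\tau$ computed from $(\pi_i,\widehat z_{i,0})$. Fix $s\in(1,1/\kappa)$. Fix also a nondecreasing function $\chi$ that equals $0$ on $(-\infty,\frac12]$, equals $1$ on $[1,\infty)$, and is Gevrey of order $s$, meaning $|\chi^{(r)}|\le C^{r+1}(r!)^s$ for all $r$. For $o=(z,\delta^w,\delta^b)$ and $\xi=(o,z_0,N^w,N^b)$ define
\begin{align*}
x_k(o)&=\big(z,\ \widehat M_kz/\delta^w,\ \widehat M_{-k}z/\delta^b\big),\\
w_L(o)&=\chi(L\delta^w/\widehat\tau)\,\chi(L\delta^b/\widehat\tau)\,\chi(10-|o|^2),\\
H_k(o)&=w_L(o)\,(D_L^\top\Gamma_L^{-1})(\theta,x_k(o)),\\
f_k(\xi)&=\chi(17-|\xi|^2)\,H_k(o)\,\mu_L\big(\theta,(z_0,N^w/\delta^w,N^b/\delta^b)\big).
\end{align*}
Expressions containing $w_L$ are zero wherever $w_L$ is. The estimating function and its information are
\[
\widehat\Psi_L(\theta)=\frac1n\sum_iH_{\pi_i}(o_i)\,\widehat q_i-\sum_k\widehat{\mathbb P}_kf_k,\qquad
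\widehat I_L(\theta)=\frac1n\sum_iH_{\pi_i}(o_i)\,D_L(\theta,x_{\pi_i}(o_i)).
\]
A scoring step is the map $\mathcal S_L(\theta)=\theta\oplus\widehat I_L(\theta)^{-1}\widehat\Psi_L(\theta)$.

We let $L$ grow slowly. Regard $f_k$, $H_k$ and $H_kD_L(\theta,x_k)$ as depending on the parameters $(\theta,\widehat M_1,\dots,\widehat M_K,\widehat\tau)$. These functions and their first parameter derivatives are compactly supported and Gevrey of order $s$. Hence their Fourier transforms are $O(e^{-c|\omega|^{1/s}})$ \cite[Sections 1.4 and 1.6]{Rod}, and their entries have bounded norm $\|\cdot\|_\kappa$ on compact parameter sets with $\widehat\tau>0$. Let $C_L\ge(L+p)!$ bound these norms, and the derivatives of $\mu_L$ and $\Gamma_L$ up to order two, on the set
\[
|b|\le L,\qquad\|\widehat M_k\|\le2,\qquad 1/L\le\widehat\tau\le2,\qquad x\in\Delta^3 .
\]
Choose $L_n\to\infty$ with $C_{L_n}\le\log\log n$ for large $n$. This choice does not depend on $(\beta,\nu)$.

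\begin{definition}\label{def:est}
The estimator is computed in three stages.
\begin{enumerate}
\item For $t=0,1$, let $\check R_t$ minimize $\sum_i\sum_{j\le p+1}\max\{0,-(R\widehat z_{i,t})_j^*\}$ over $R\in O_p$.
\item Put $\check x_i=\check R_0x_{\pi_i}(o_i)$. Choose $(\check b_1,\check b_2,\check b_3)$ and a $p\times p$ permutation matrix $\check\Pi$ to maximize
\[
\sum_iw_2(o_i)\,(\Pi\check R_1\widehat z_{i,1})^{*\top}\log\sigma(b,\check x_i).
\]
With $\check\alpha_{i+}=\one^\top\exp\eta(\check b,\check x_i)$, let $\check b_4$ solve
\[
\sum_iw_2(o_i)\Big\{1-|(\check R_1\widehat z_{i,1})^*|^2-\frac{\check\alpha_{i+}}{1+\check\alpha_{i+}}\big(1-|\sigma(\check b,\check x_i)|^2\big)\Big\}=0 .
\]
\item Starting from $\check\theta=(\check b,\check R_0,\check\Pi\check R_1)$, apply $\mathcal S_2$ a total of $\lceil\log n\rceil$ times, and then apply $\mathcal S_{L_n}$ once.
\end{enumerate}
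Let $\widehat\beta$ be the $\R^4$ component of the result, and let $\widehat\Sigma$ be the $\R^4$ block of the matrix $\widehat I_{L_n}^{-1}$ used in the last step. If any operation is undefined, set both to zero.
\end{definition}

\section{Main Results}\label{sec:results}

We first define the limiting covariance. Let $\psi$ be the digamma function. For $h=(g,\Omega_0,\Omega_1)\in\mathcal H$ put
\begin{align*}
\dot\eta(h)&=\eta(g,X)+J\Omega_0(\beta_1Z+\beta_2a^w+\beta_3a^b),\\
\ell(h)&=\sum_{j=1}^{p+1}\alpha_j\,\dot\eta_j(h)\big\{\log Z_j'^*-\psi(\alpha_j)+\psi(\alpha_+)\big\}+\sum_{j=1}^{p+1}(\alpha_j-1)\frac{u_j^\top\Omega_1Z'}{Z_j'^*}.
\end{align*}
This is the formal score at $(\beta,I,I)$ in the direction $h$. It need not be square integrable, because a rotation moves the support. As in nonregular location families \cite{Smith}, the threshold is $\alpha_j=2$.

\begin{definition}
Facet $j$ is \emph{soft} if $\alpha_j>2$ almost surely and $\E[(\alpha_j-2)^{-1}]<\infty$. Otherwise it is \emph{hard}. Let
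\[
\mathcal H_*=\{h\in\mathcal H:\ \Omega_1u_j=0\text{ for every hard facet }j\}.
\]
Define $I_*$ on $\mathcal H_*$ by $h^\top I_*h=\E\,\ell(h)^2$. Let $I_{\rm or}$ be the $\R^4$ block of $I_*$, and let $\Sigma_*$ be the $\R^4$ block of $I_*^{-1}$.
\end{definition}

The matrix $I_{\rm or}$ is the limiting Fisher information per node when all positions are observed. Hard facets remove nuisance directions. For instance, if $p=2$ and some facet is hard, then $\Omega_1=0$ on $\mathcal H_*$. Lemma \ref{lem:info} shows that $I_*$ is finite and positive definite under the conditions below.

\subsection{Estimate is asymptotically normal without an oracle}

\begin{theorem}\label{thm:clt}
Let $\nu\in\mathcal M$ and $\beta\in\R^4$ satisfy the following conditions:
\begin{enumerate}
\item[(C1)] the pairs $(m_k,M_k)$, $k\le K$, are not all scalar multiples of one pair;
\item[(C2)] $\beta_1\ne0$.
\end{enumerate}
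Then
\[
\sqrt n\,(\widehat\beta-\beta)\Rightarrow N(0,\Sigma_*)\qquad\text{and}\qquad\widehat\Sigma\to\Sigma_*\text{ in probability}.
\]
\end{theorem}

In particular, Wald intervals for $\beta_3$ and the corresponding tests for polarization are asymptotically valid.

\begin{remark}
Condition (C1) says that $a^w$ and $a^b$ are not almost surely equal (Lemma \ref{lem:rank}). It is therefore implied by the eigenvalue condition of \cite[Theorem 5]{YS}, and it is strictly weaker. To see this, take two groups with Dirichlet laws and nonparallel means. Within each group $\one^\top Z$ is independent of $Z/\one^\top Z$, so $M_k\one$ is a multiple of $m_k$. Then $\one^\top(a^w+a^b)$ is constant and the design of \cite{YS} is singular, whereas (C1) holds. We also make no assumption on the density of the expected degrees.
\end{remark}

Condition (C2) is needed only because the alignment is unknown. With an oracle we obtain the following direct sharpening of \cite[Corollary 2]{YS}.

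\begin{corollary}\label{cor:oracle}
Assume (C1), and suppose an oracle supplies the Procrustes rotations of $(\widehat z_{i,t})_i$ onto $(Z_{i,t})_i$. Use them as $\check R_0,\check R_1$ in Definition \ref{def:est}, take $\check\Pi=I$, and perform the scoring steps in $b$ only. For every $\beta\in\R^4$, the resulting estimator satisfies $\sqrt n(\widehat\beta_{\rm or}-\beta)\Rightarrow N(0,I_{\rm or}^{-1})$.
\end{corollary}

\subsection{Estimate is efficient}

Let $\mathcal L:\R^4\to[0,\infty)$ be a bounded continuous loss with convex, symmetric sublevel sets. For an estimator $\widetilde\beta$ based on the graphs and labels, define
\[
\mathcal R_n(\widetilde\beta,r)=\sup\Big\{\E_{\beta',\nu'}\,\mathcal L\big(\sqrt n(\widetilde\beta-\beta')\big):\ \nu'\in\mathcal M,\ |\beta'-\beta|+\|\nu'-\nu\|_{\rm TV}<r\Big\}.
\]

\begin{theorem}\label{thm:lam}
Under the conditions of Theorem \ref{thm:clt}, for every $r>0$,
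\[
\liminf_{n\to\infty}\ \inf_{\widetilde\beta}\mathcal R_n(\widetilde\beta,r)\ \ge\ \int\mathcal L\,dN(0,\Sigma_*)\ =\ \lim_{r'\downarrow0}\ \limsup_{n\to\infty}\mathcal R_n(\widehat\beta,r').
\]
The lower bound remains true if $\nu'$ is required to be a Dirichlet mixture within each group.
\end{theorem}

The cost of not having the oracle is thus exactly $\Sigma_*-I_{\rm or}^{-1}$.

\begin{corollary}\label{cor:price}
Assume (C1) and (C2). Then $\Sigma_*\succeq I_{\rm or}^{-1}$, with equality if and only if
\[
\E[\ell(g,0,0)\,\ell(0,\Omega_0,\Omega_1)]=0\quad\text{for all }(g,\Omega_0,\Omega_1)\in\mathcal H_* .
\]
Equality holds if every permutation of the $p$ coordinates preserves $\nu$ up to a relabeling of the groups. There are parameters for which it fails.
\end{corollary}

The simulations in \cite{YS} use three equally likely groups with parameters $(1,1,10)$, $(1,10,1)$ and $(10,1,1)$. This design has the stated symmetry, which agrees with their finding that the alignment oracle made little difference.

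\subsection{Neither condition can be dropped}

\begin{proposition}\label{prop:nec}
\leavevmode
\begin{enumerate}
\item[(a)] If (C1) fails, then for every $\beta$ there are $\beta'_n\to\beta$ with $\sqrt n|\beta_n'-\beta|\to\infty$ such that the laws under $\beta$ and $\beta'_n$ merge in total variation. This holds even if all positions are observed.
\item[(b)] Let $p=K=2$ and $\rho=1$, and let the groups have laws $\Dir(2,1,2)$ and $\Dir(1,2,2)$, so that (C1) holds. If $(\beta_2,\beta_3)\ne0$, no estimator based on the graphs and labels is consistent at both
\[
\beta=(0,\beta_2,\beta_3,\beta_4)\quad\text{and}\quad\beta'=\big(0,-\beta_2,-\beta_3,\beta_4+\tfrac23(\beta_2+\beta_3)\big).
\]
\end{enumerate}
\end{proposition}

Part (a) is an analogue of the asymptotic collinearity found by Hayes and Levin \cite{HL24} in linear-in-means models. In part (b), flocking cannot be reliably distinguished from polarization.

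\section{Discussion}\label{sec:disc}

Two graphs and the group labels suffice for efficient inference on the attractor coefficients. To first order, edge noise costs nothing in the range of degrees considered. Any loss relative to observed positions comes from the two rotations.

Our estimator differs from the plug-in likelihood estimator of \cite{YS}, and we make no efficiency claim for the latter. Lemma \ref{lem:pilot} does show that their simplex alignment, with the hinge penalty, is consistent up to a permutation. Our results are asymptotic, and we have not studied numerical performance. The degree $L_n$ grows very slowly. The proof also gives a normal limit for each fixed $L\ge2$, with covariance decreasing to $\Sigma_*$ as $L\to\infty$.

The lower bound treats $\nu$ as unknown, and a parametric model for $\nu$ could allow a smaller variance. We have not treated an unknown sparsity factor, or degrees of order $\log n$ and below.

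\appendix

\section{Proof of Main Results}\label{app:main}

In the proof of Theorem \ref{thm:clt} and in Lemmas \ref{lem:lln}--\ref{lem:avg} and \ref{lem:pilot}, we allow the true parameter to be a sequence $(\beta^{(n)},\nu^{(n)})\to(\beta,\nu)$, with $\nu^{(n)}\in\mathcal M$ converging in total variation. Population quantities in finite-$n$ bounds refer to this sequence, and limits refer to $(\beta,\nu)$. Constants $c,C$ do not depend on $n$ or $L$.

We use two invariances. First, replace every $\widehat V_{j,t}$ by $W_t^\top\widehat V_{j,t}$ and $R_t$ by $R_tW_t$. This does not change $\widehat\beta$ or $\widehat\Sigma$. Indeed, the cutoffs and the ball $|\omega|\le T$ are rotation invariant, while $\widehat q_i$ and $\mu_L$ undergo a common invertible linear map that cancels against $D_L^\top\Gamma_L^{-1}$. Outside Lemma \ref{lem:frame} we therefore take $W_0=W_1=I$.

Second, for a permutation matrix $\Pi$, the parameters $(b,R_0,R_1)$ and $(b,\Pi R_0,\Pi R_1)$ specify the same conditional law. This operation conjugates the rotation components of $h$ and fixes $g$. It therefore commutes with $\mathcal S_L$ and leaves the $\R^4$ block of $\widehat I_L^{-1}$ unchanged.

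\subsection{Theorem \ref{thm:clt}}

\begin{proof}
\textbf{Settings.} Let $\theta_0=(\beta^{(n)},I,I)$, and let $L\ge2$ be fixed or equal to $L_n$. Write $\tO(r)$ for $O_P(C_L^Cr)$. For $L=L_n$ every fixed power of $C_L$ is $o(\sqrt d)$, and for large $n$ the parameters used below lie in the set defining $C_L$ with probability tending to one.

Let $\bar X_i$ be $X$ evaluated at $(\pi_i,Z_{i,0})$, and let $\bar o_i=(Z_{i,0},m_{\pi_i}^\top Z_{i,0},m_{-\pi_i}^\top Z_{i,0})$. By Lemmas \ref{lem:lln} and \ref{lem:frame},
\begin{equation}\label{eq:crude}
\frac1n\sum_i|o_i-\bar o_i|^2=O_P(d^{-1}),\qquad |\widehat M_k-M_k|+|\widehat\tau-\tau|=O_P(d^{-1/2}).
\end{equation}
Let $H^0_k$ be $H_k$ at $\theta_0$ and the population values $M_1,\dots,M_K,\tau$. At these values $x_{\pi_i}(\bar o_i)=\bar X_i$. Define
\[
r_i=q_L(Z_{i,1})-\mu_L(\theta_0,X_i),\qquad\Psi_L^0=\frac1n\sum_iH^0_{\pi_i}(\bar o_i)\,r_i,
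\]
\begin{equation}\label{eq:IL}
\bar w_L=\chi(Lm_\pi^\top Z/\tau)\,\chi(Lm_{-\pi}^\top Z/\tau),\qquad I_L=\E\big[\bar w_L\,(D_L^\top\Gamma_L^{-1}D_L)(\theta_0,X)\big].
\end{equation}
Given time $0$, the $r_i$ are independent and centered. For fixed $L$, the matrix $I_L$ is continuous in $(\beta,\nu)$. So Lemma \ref{lem:info} gives $I_L\succeq I_2\succeq cI$ for large $n$.

\textbf{Expansion.} We claim that, uniformly over $\theta=\theta_0\oplus h$ with $|h|\le1$,
\begin{align}
\widehat\Psi_L(\theta)&=\Psi_L^0-I_Lh+\tO\big(|h|^2+d^{-1/2}|h|+\eps\big),\label{eq:psi}\\
\widehat I_L(\theta)&=I_L+\tO\big(|h|+d^{-1/2}\big).\label{eq:Ihat}
\end{align}
The norm $\|\cdot\|_\kappa$ controls suprema and Lipschitz constants. Hence \eqref{eq:Ihat} follows from \eqref{eq:crude} and Chebyshev's inequality for an i.i.d.\ average.

When all degrees are at most $2d$ and $w_L(o_i)\ne0$, we have $|\xi_i|^2\le10+1+4$, so the extra cutoff in $f_k$ equals $1$. Parts (a) and (b) of Lemma \ref{lem:avg} are uniform in the function, so they apply to our data-dependent $f_k$ and $H_k$. They give
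\[
\widehat\Psi_L(\theta)=\frac1n\sum_iH_{\pi_i}(o_i)\,r_i-\frac1n\sum_iH_{\pi_i}(o_i)\{\mu_L(\theta,X_i)-\mu_L(\theta_0,X_i)\}+\tO(\eps).
\]
In the first sum, $\|H_k-H_k^0\|_\kappa=\tO(|h|+d^{-1/2})$. By Lemma \ref{lem:avg}(c), replacing $H_k$ by $H_k^0$ costs $\tO(n^{-1/2}|h|+\eps)$. Replacing $o_i$ by $\bar o_i$ then costs $\tO(\eps)$, by \eqref{eq:crude} and a variance computation given time $0$. What remains is $\Psi_L^0$.

By Taylor's theorem and \eqref{eq:crude}, the second sum equals
\[
\frac1n\sum_iH_{\pi_i}^0(\bar o_i)D_L(\theta_0,X_i)\,h+\tO(|h|^2+d^{-1/2}|h|).
\]
Where $H^0_{\pi_i}(\bar o_i)\ne0$, both denominators in $\bar X_i$ are at least $\tau/(2L)$. By Lemma \ref{lem:lln}, replacing $X_i$ by $\bar X_i$ changes the matrix multiplying $h$ by $\tO(d^{-1/2})$. The resulting i.i.d.\ average is $I_L+\tO(n^{-1/2})$. This proves \eqref{eq:psi}.

\textbf{Iteration.} We have $\Psi_L^0=\tO(n^{-1/2})$, and $\log(e^Ae^B)=A+B+O(|A||B|)$ for small $A,B$. Whenever the error in \eqref{eq:Ihat} is sufficiently small, it follows that $\mathcal S_L(\theta_0\oplus h)=\theta_0\oplus h'$ with
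\begin{equation}\label{eq:step}
h'=I_L^{-1}\Psi_L^0+\tO\big\{(|h|+d^{-1/2})(|h|+n^{-1/2})\big\}.
\end{equation}
By Lemma \ref{lem:pilot} and permutation invariance, we may assume that the initial $h$ is $o_P(1)$. With probability tending to one, every step with $L=2$ then satisfies $|h'|\le|h|/2+\Xi_nn^{-1/2}$, for a single random variable $\Xi_n=O_P(1)$. Since $2^{-\log n}\le n^{-1/2}$, these steps end at $|h|=O_P(n^{-1/2})$. The last step gives
\[
h'=I_{L_n}^{-1}\Psi_{L_n}^0+\tO(\eps)=I_{L_n}^{-1}\Psi^0_{L_n}+o_P(n^{-1/2}).
\]

\textbf{Limit law.} Given time $0$, the vector $\sqrt n\,I_{L_n}^{-1}\Psi_{L_n}^0$ is a sum of independent centered terms that are uniformly $o(1)$. Replacing $X_i$ by $\bar X_i$ as above shows that its conditional covariance is $I_{L_n}^{-1}+\tO(d^{-1/2})$. Let $\Sigma_n$ be the $\R^4$ block of $I_{L_n}^{-1}$, which is bounded. The Lindeberg theorem gives
\begin{equation}\label{eq:sub}
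\sqrt n(\widehat\beta-\beta^{(n)})\Rightarrow N(0,\Sigma')\quad\text{along every subsequence on which }\Sigma_n\to\Sigma'.
\end{equation}
Also $\widehat\Sigma-\Sigma_n=o_P(1)$ by \eqref{eq:Ihat}. For a fixed parameter, $\Sigma_n\to\Sigma_*$ by Lemma \ref{lem:info}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:oracle}]
At each time, \eqref{eq:mean} with $\zeta=0$ and $|\gamma|=1$ gives $n^{-1}\sum_i\widehat z_iZ_i^\top=n^{-1}\sum_iZ_iZ_i^\top+O_P(\eps)$. Taking polar factors shows that the Procrustes rotations are $I+O_P(\eps)$. Their contribution to \eqref{eq:psi} is absorbed in the remainder. Now repeat the proof above with the $\R^4$ blocks of \eqref{eq:psi} and \eqref{eq:Ihat}. Condition (C2) entered only through Lemmas \ref{lem:pilot} and \ref{lem:info}, whose final assertions cover this case.
\end{proof}

\subsection{Theorem \ref{thm:lam}}

\begin{proof}
\textbf{Upper bound.} It suffices to bound the risk along an arbitrary sequence $(\beta^{(n)},\nu^{(n)})\to(\beta,\nu)$. For fixed $L$ and large $n$ we have $I_{L_n}^{-1}\preceq I_L^{-1}$ at the $n$th parameter. Let $n\to\infty$ and then $L\to\infty$. By Lemma \ref{lem:info}, every limit $\Sigma'$ in \eqref{eq:sub} satisfies $\Sigma'\preceq\Sigma_*$. Anderson's lemma gives $\int\mathcal L\,dN(0,\Sigma')\le\int\mathcal L\,dN(0,\Sigma_*)$.

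\textbf{A nearby parameter.} Keep the soft facets and the space $\mathcal H_*$ of $(\beta,\nu)$ fixed. For small $v,v'>0$, let $\beta^\circ=\beta+ve_4$, and let $\nu^\circ$ be $\nu$ conditioned on $\min_jZ_j^*\ge v'$. As $v'\to0$, the functions $a^w,a^b$ of $\nu^\circ$ converge uniformly on $\Delta\setminus\{0\}$ to those of $\nu$, because each $m_k$ has positive coordinates. So for small $v'$, every soft facet has $\alpha_j\ge2e^{v/2}$ under $(\beta^\circ,\nu^\circ)$.

Let $I^\circ$ be the form $\E\,\ell(h)^2$ on $\mathcal H_*$ under this parameter. Let $v'\to0$ and then $v\to0$. By \eqref{eq:dom} and dominated convergence, $I^\circ\to I_*$. It is therefore enough to prove the lower bound with $I^\circ$ in place of $I_*$, when $(\beta^\circ,\nu^\circ)$ is within $r/2$ of $(\beta,\nu)$.

\textbf{Lower bound.} For $h=(g,\Omega_0,\Omega_1)\in\mathcal H_*$, take the coefficient $\beta^\circ+g/\sqrt n$ and the initial law obtained by rotating $\nu^\circ$ by $e^{\Omega_0/\sqrt n}$. For large $n$ this law is supported in $\Delta$. It tends to $\nu^\circ$ in total variation, by continuity of rotations in $L^1$.

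Reveal the vectors $e^{-\Omega_t/\sqrt n}Z_{i,t}$ in addition to the data. Rotations preserve inner products and commute with forming attractors. Hence the law of the revealed variables at time $0$ is free of $h$, and so is the conditional law of $Y_1$ given everything else revealed. The likelihood ratios are thus those of Lemma \ref{lem:lan}, and the experiment is locally asymptotically normal with information $I^\circ$.

By the local asymptotic minimax theorem \cite[Theorem 3.11.5]{VW}, every estimator sequence satisfies
\[
\sup_{\text{finite }\mathcal A\subset\mathcal H_*}\ \liminf_n\ \max_{h\in\mathcal A}\ \E_h\,\mathcal L\big(\sqrt n(\widetilde\beta-\beta^\circ)-g\big)\ge\int\mathcal L\,dN(0,\Sigma^\circ),
\]
where $\Sigma^\circ$ is the $\R^4$ block of $(I^\circ)^{-1}$.

It remains to move these initial laws into $\mathcal M$. Dirichlet mixtures are dense in total variation among densities on $\Delta$, since the Bernstein polynomials of a nonnegative continuous function are nonnegative combinations of Dirichlet densities. Replace each initial law by a groupwise Dirichlet mixture within $n^{-2}$ of it. This changes each risk by $O(1/n)$, and the new parameters lie within $r$ of $(\beta,\nu)$ for large $n$.
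\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:price}]
The first assertion is the Schur complement formula. Under the stated symmetry, $(\Pi X,\Pi Z')$ has the law of $(X,Z')$ for each permutation matrix $\Pi$. So $\mathcal H_*$ and the cross moment are invariant under $\Omega_t\mapsto\Pi\Omega_t\Pi^\top$, applied to both $t$. The average of $\Pi\Omega\Pi^\top$ over $\Pi$ is zero for skew $\Omega$, so the cross moment vanishes.

For the last assertion, take $p=2$, $\Omega=e_1e_2^\top-e_2e_1^\top$ and $\beta=(\beta_1,0,0,\log3)$ with $\beta_1$ small. All facets are soft. Integration by parts, as in Lemma \ref{lem:info}, gives
\[
\E[\ell(e_1,0,0)\,\ell(0,0,\Omega)]=-\E\sum_{j=1}^3\alpha_jZ_j^*\frac{u_j^\top\Omega Z'}{Z_j'^*}.
\]
For $l\ne j$ we have $\E[Z_l'^*/Z_j'^*\mid X]=\alpha_l/(\alpha_j-1)$. As $\beta_1\to0$, the cross moment therefore tends to $-\frac92\E(Z^*_1-Z^*_2)$. Choose any $\nu$ satisfying (C1) for which this is nonzero.
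\end{proof}

\subsection{Proposition \ref{prop:nec}}

\begin{proof}
On bounded sets, the Kullback--Leibler divergence between $\Dir(e^\eta)$ and $\Dir(e^{\eta'})$ is at most $C|\eta-\eta'|^2$.

(a) Here $a^w=a^b$, so $\E|A_1^w-A_1^b|^2\to0$ by Lemma \ref{lem:lln}. For $\beta_n'=\beta+v_n(0,1,-1,0)$, the divergence between the complete-data laws is at most $Cnv_n^2\,\E|A_1^w-A_1^b|^2$. Let $\sqrt n\,v_n\to\infty$ slowly enough that this bound and $v_n$ tend to zero, and apply Pinsker's inequality.

(b) In both groups $S=\one^\top Z$ is $\mathrm{Beta}(3,2)$ and independent of $Z/S$. Thus $M_k\one=(\E S^2/\E S)\,m_k=\frac23m_k$. Both $a^{w*}$ and $a^{b*}$ therefore have the form $(x,\frac23-x,\frac13)$. Swapping the first two coordinates of such a vector $a^*$ gives $\frac23\one-a^*$. So this swap turns $\eta(\beta,X)$ into $\eta(\beta',X)$.

Swapping the two coordinates of every $Z_{i,1}$ does not affect the law of the graphs. Hence the divergence between the laws of the data under $\beta$ and $\beta'$ is at most $Cn\,\E|X_1-\bar X_1|^2$.

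Condition on $(\pi_1,Z_{1,0})=(k,z)$. The within-group degree $D$ is $\mathrm{Bin}(n-1,m_k^\top z)$. Given $D$, the positions of these neighbors are i.i.d.\ with mean $a^w$. The conditional mean of $|A_1^w-a^w|^2$ is thus at most $C\,\E(1+D)^{-1}\le C/(n\one^\top z)$. The same holds for $A_1^b$. Since $\E S^{-1}<\infty$, the divergence is bounded in $n$. This rules out a test whose two error probabilities both vanish, and hence an estimator consistent at both parameters.
\end{proof}

\section{Supporting Lemmas}\label{app:lemmas}

\subsection{Lemmas for Theorem \ref{thm:clt}}

Lemmas \ref{lem:lln}--\ref{lem:avg} control the edge noise and use neither (C1) nor (C2). Lemmas \ref{lem:rank}--\ref{lem:info} concern identification and information.

\begin{lemma}\label{lem:lln}
Let $e_i^w=|\delta_i^w-m_{\pi_i}^\top Z_{i,0}|+|N_i^w-M_{\pi_i}Z_{i,0}|$, and write $\bar X_i=(Z_{i,0},a_i^w,a_i^b)$. Then
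\[
\E(e_i^w)^2\le C/d,\qquad|A_i^w-a_i^w|\le e_i^w/(m_{\pi_i}^\top Z_{i,0}),
\]
and likewise between groups. Moreover $\E|X_i-\bar X_i|^2\to0$. For continuous $\varphi$, the average of $\varphi(\pi_i,Z_{i,0},Z_{i,1})$ over any fold tends in probability to $\E\varphi(\pi,Z,Z')$.
\end{lemma}

\begin{proof}
Given $(\pi_i,Z_{i,0})=(k,z)$, the pair $(\delta_i^w,N_i^w)$ is a sum of $n-1$ i.i.d.\ terms with mean $(m_k^\top z,M_kz)/n$ and second moment at most $2/(nd)$. This gives the first bound. The second follows from $|A_i^w|\le1$ and
\[
(m_k^\top z)(A_i^w-a_i^w)=(m_k^\top z-\delta_i^w)A_i^w+N_i^w-M_kz .
\]
The reciprocals of the denominators are tight and the attractors are bounded, so $\E|X_i-\bar X_i|^2\to0$.

The last average is within $O_P(n^{-1/2})$ of its conditional mean given time $0$. The law $\Dir(e^\eta)$ is uniformly continuous in total variation for bounded $\eta$. We may therefore replace $X_i$ by $\bar X_i$ in that mean and apply the law of large numbers.
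\end{proof}

\begin{lemma}\label{lem:frame}
For each graph there are a random $W\in O_p$ and vectors $V_j$ with $|V_j|\le C$ that have the following properties. The family $(V_j)_{j\in S_a}$ depends only on the positions and the edges inside $S_a$. With probability tending to one, all degrees are at most $2d$ and
\begin{equation}\label{eq:dual}
\frac1n\sum_{j\in S_a}V_jZ_j^\top=I\qquad(a=1,2,3).
\end{equation}
Moreover $\max_j|W^\top\widehat V_j-V_j|=O_P(\eps)$ and $n^{-1}\sum_i|W^\top\widehat z_i-Z_i|^2=O_P(1/d)$.
\end{lemma}

\begin{proof}
The degree bound follows from Chernoff's inequality, since $d\gg\log n$. By Lemma \ref{lem:lln}, $n^{-1}\sum_{j\in S_a}Z_jZ_j^\top$ has a positive definite limit. The matrix Bernstein inequality \cite{Tropp} shows that $\rho^{-1}Y[S_a,S_a]$ differs from the Gram matrix of the positions by $O_P(\sqrt{d\log n}/\rho)=o_P(n)$ in operator norm. The Weyl and Davis--Kahan inequalities then give orthogonal matrices $O_a$ with $n^{-1}\sum_{j\in S_a}|U_j-O_aZ_j|^2=o_P(1)$. Here the projection onto the unit ball can only reduce the error.

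Hence $G_a=n^{-1}\sum_{j\in S_a}U_jZ_j^\top$ has smallest singular value at least some $c>0$, with probability tending to one. On that event set $V_j=G_a^{-1}U_j$ for $j\in S_a$, and otherwise set $V_j=0$. This gives \eqref{eq:dual}.

Given the positions and the edges inside folds, $\widehat Q_{aa'}$ has mean $G_aG_{a'}^\top$ and entrywise variance at most $\eps^2$. Therefore
\[
\widehat Q_{12}\widehat Q_{32}^{-1}\widehat Q_{31}=G_1G_1^\top+O_P(\eps).
\]
Put $W=(G_1G_1^\top)^{-1/2}G_1$. Then $\widehat G_a=G_aW^\top+O_P(\eps)$ for each $a$, which proves the bound on $\widehat V_j$. Finally, for $i\in S_a$, the vector $W^\top\widehat z_i$ is uniformly within $O_P(\eps)$ of $d^{-1}\sum_{j\in S_{a+1}}Y_{ij}V_j$. By \eqref{eq:dual}, this sum has conditional mean $Z_i$, and its conditional variance is at most $C/d$.
\end{proof}

From now on $W_t=I$. Let $\mathcal E$ be the event that, for both graphs, \eqref{eq:dual} holds, all degrees are at most $2d$, and $\max_j|\widehat V_j-V_j|\le C'\eps$. Taking $C'$ large makes $\liminf_nP(\mathcal E)$ arbitrarily close to one. Constants below may depend on $C'$.

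For the graph at time $t$, let $\mathcal G$ be generated by the labels, the positions at time $t$ and the edges of $Y_t$ inside folds. If $t=1$, we also include all variables at time $0$. The edges of $Y_t$ between folds are independent given $\mathcal G$.

\begin{lemma}\label{lem:prod}
Put $B(\zeta)=\exp\{C(|\re\zeta|+|\zeta|^2/d)\}$. On $\mathcal E$, for every multi-index $\gamma$,
\begin{equation}\label{eq:path}
|\partial^\gamma\widehat F_i(\zeta)|\le C\gamma!\,B(\zeta).
\end{equation}
If $c_i$ and $\zeta$ are $\mathcal G$-measurable, with $|c_i|\le1$ and $|\zeta|\le n^{1/4}$, then
\begin{equation}\label{eq:mean}
\E\Big[1_{\mathcal E}\Big|\frac1n\sum_ic_i\big\{\partial^\gamma\widehat F_i(\zeta)-Z_i^\gamma e^{\zeta^\top Z_i}\big\}\Big|\ \Big|\ \mathcal G\Big]\le C\gamma!\,\eps(1+|\zeta|)^2B(\zeta).
\end{equation}
\end{lemma}

\begin{proof}
By Cauchy's formula on the unit polydisc centered at $\zeta$, it suffices to treat $\gamma=0$, allowing $|\zeta|\le n^{1/4}+\sqrt p$ in \eqref{eq:mean}. Let $F_i$ be the product \eqref{eq:F} with $V_j$ in place of $\widehat V_j$. On $\mathcal E$, each product has at most $2d$ nontrivial factors. Since $|1+x|\le\exp(\re x+|x|^2/2)$, any product of at most $2d$ factors of either kind is bounded by $B(\zeta)$. This proves \eqref{eq:path}. Telescoping gives $|\widehat F_i-F_i|\le C\eps|\zeta|B(\zeta)$.

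Write $P_{ij}=\rho Z_i^\top Z_j$ and $x_j=\zeta^\top V_j/d$, so that $|P_{ij}x_j|\le C|\zeta|/n$. On the $\mathcal G$-measurable event \eqref{eq:dual}, for $i\in S_a$,
\begin{align*}
\E[F_i\mid\mathcal G]&=\prod_{j\in S_{a+1}}(1+P_{ij}x_j)=\exp\{\zeta^\top Z_i+O(|\zeta|^2/n)\},\\
\frac{\E[|F_i|^2\mid\mathcal G]}{|\E[F_i\mid\mathcal G]|^2}&=\prod_{j\in S_{a+1}}\Big(1+\frac{P_{ij}(1-P_{ij})|x_j|^2}{|1+P_{ij}x_j|^2}\Big)\le e^{C|\zeta|^2/d}.
\end{align*}
Thus $F_i$ has conditional bias at most $C|\zeta|^2B(\zeta)/n$ and conditional variance at most $C|\zeta|^2B(\zeta)^2/d$. Different $F_i$ use disjoint sets of edges, so they are conditionally independent. Since $1/n\le\eps$, \eqref{eq:mean} follows.
\end{proof}

\begin{lemma}\label{lem:avg}
With suprema taken over $\|f\|_\kappa\le1$ and sums over the nodes of group $k$,
\begin{align*}
\text{\rm(a)}\quad&\E\,1_{\mathcal E}\sup_f\Big|\widehat{\mathbb P}_kf-\frac1n\sum_if(\xi_i)\Big|\le C\eps,\\
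\text{\rm(b)}\quad&\E\,1_{\mathcal E}\sup_f\Big|\frac1n\sum_if(o_i)\{\partial^\gamma\widehat F_{i,1}(0)-Z_{i,1}^\gamma\}\Big|\le C\gamma!\,\eps,\\
\text{\rm(c)}\quad&\E\sup_f\Big|\frac1n\sum_if(o_i)\{Z_{i,1}^\gamma-\E[Z_{i,1}^\gamma\mid X_i]\}\Big|\le Cn^{-1/2}.
\end{align*}
\end{lemma}

\begin{proof}
Each expression is linear in $f$. Its supremum is therefore at most the integral of $e^{-|\omega|^\kappa}$ times its modulus at the function $e^{\ii\omega^\top\cdot}$. Part (b) now follows from \eqref{eq:mean} at time $1$, with $\zeta=0$ and $c_i=1_{\pi_i=k}e^{\ii\omega^\top o_i}$. Part (c) follows from independence given time $0$.

For (a), the frequencies $|\omega|>T$ contribute at most $Ce^{-T^\kappa/2}=C/n$. Fix $|\omega|\le T$ and a fold $a$, and note that $T=o(d)$. Let $\sum'$ denote summation over $i\in S_a$ with $\pi_i=k$. Let $\phi_j^0$ be $\phi_j$ with $V_j$ in place of $\widehat V_j$, and set
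\[
v_j=\phi_j^0+\lambda_j^\top Z_j,\qquad\zeta=\ii\omega_4+\frac dn\sum_jZ_j(e^{\ii v_j/d}-1).
\]
Then $|v_j|\le C|\omega|$, $\re\zeta^\top Z_i\le0$, and
\begin{equation}\label{eq:zeta}
|\zeta|\le C|\omega|,\qquad|\re\zeta|\le C|\omega|^2/d .
\end{equation}
We compare both the target and the estimator with $n^{-1}\sum'e^{\zeta^\top Z_i}$.

\emph{The target.} By \eqref{eq:phase}, on $\mathcal E$ the number $e^{\ii\omega^\top\xi_i}$ is within $C|\omega|\eps$ of
\[
\Phi_i=\exp\Big\{\ii\omega_4^\top Z_i+\frac\ii d\sum_jY_{ij}v_j\Big\}.
\]
Condition on the labels, the positions at time $0$ and the edges inside $S_{a+1}$ only. This fixes every $v_j$ and leaves all edges that meet $S_a$ independent. The conditional mean of $\Phi_i$ is
\[
e^{\ii\omega_4^\top Z_i}\prod_{j\ne i}\big\{1+\rho Z_i^\top Z_j(e^{\ii v_j/d}-1)\big\}=e^{\zeta^\top Z_i}+O\big((1+|\omega|)^2/n\big),
\]
because each factor is $1+O(|\omega|/n)$. Changing one edge moves $n^{-1}\sum'\Phi_i$ by at most $C|\omega|/(nd)$. By the Efron--Stein inequality, its conditional variance is at most $Cn^2\rho|\omega|^2/(nd)^2=C|\omega|^2\eps^2$.

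\emph{The estimator.} Write $\widehat\zeta=\widehat\zeta_{ak}(\omega)$. The fundamental theorem of calculus gives
\[
\widehat\zeta=\ii\omega_4+\ii\int_0^1\frac1n\sum_je^{\ii r\phi_j/d}\Big\{\phi_j\nabla\widehat F_j(\ii r\lambda_j/d)+\nabla^2\widehat F_j(\ii r\lambda_j/d)\lambda_j\Big\}\,dr .
\]
By \eqref{eq:path}, on $\mathcal E$ the integrand is $O(|\omega|)$ and its derivative in $r$ is $O(|\omega|^2/d)$. It is real at $r=0$. So $\widehat\zeta$ also satisfies \eqref{eq:zeta} on $\mathcal E$.

The same formula yields $\zeta$ if $\phi_j$ is replaced by $\phi_j^0$ and $\widehat F_j(\cdot)$ by $\exp(Z_j^\top\cdot)$. The first replacement costs $C|\omega|\eps$ on $\mathcal E$. For the second, apply \eqref{eq:mean} separately to $\{j:\pi_j=k\}$ and its complement, on each of which $\lambda_j$ is constant. We obtain $\E\,1_{\mathcal E}|\widehat\zeta-\zeta|\le C|\omega|\eps$.

On the segment from $\zeta$ to $\widehat\zeta$, \eqref{eq:path} and \eqref{eq:zeta} give $|\nabla\widehat F_i|\le Ce^{C|\omega|^2/d}$. We may thus replace $\widehat\zeta$ by the $\mathcal G$-measurable vector $\zeta$ and apply \eqref{eq:mean} once more. Together with the bound for the target, this yields
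\[
\E\,1_{\mathcal E}\Big|\frac1n{\sum}'\big\{\widehat F_i(\widehat\zeta)-e^{\ii\omega^\top\xi_i}\big\}\Big|\le C\eps(1+|\omega|)^2e^{C|\omega|^2/d}.
\]
Since $T^{2-\kappa}=o(d)$, we have $C|\omega|^2/d\le|\omega|^\kappa/2$ for $|\omega|\le T$ and large $n$. Integrating against $e^{-|\omega|^\kappa}$ and summing over $a$ proves (a).
\end{proof}

The next three lemmas use a simple observation. Within a group, $a^w$ and $a^b$ are rational functions of $z$ that are homogeneous of degree zero. If a linear function of $z$ plus a function homogeneous of degree zero vanishes on an open set, then both vanish there, as one sees by differentiating along rays. Note also that $\bar w_2=1$ in group $k$ on a neighborhood of $z=m_k$.

\begin{lemma}\label{lem:rank}
Condition (C1) fails if and only if $a^w=a^b$ almost surely. Suppose that (C1) holds, that $\dot\eta(h)=0$ almost surely on $\{\bar w_2>0\}$, and that $\beta_1\ne0$ or $\Omega_0=0$. Then $g=0$ and $\Omega_0=0$.
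\end{lemma}

\begin{proof}
We begin with the second assertion. The linear part of $\dot\eta(h)$ gives $g_1I+\beta_1\Omega_0=0$, so $g_1=0$ and $\Omega_0=0$. Summing all coordinates of $\dot\eta(h)$ gives $g_2+g_3+(p+1)g_4=0$. The first $p$ coordinates give, for every $k$, the polynomial identity
\[
g_2(m_{-k}^\top z)M_kz+g_3(m_k^\top z)M_{-k}z=-g_4(m_k^\top z)(m_{-k}^\top z)\one .
\]
If exactly one of $g_2,g_3$ were nonzero, then $M_k$ or $M_{-k}$ would have rank at most one, which is impossible. If both vanish, then $g=0$.

Suppose both are nonzero. Taking $z\perp m_k$ shows that $m_{-k}$ is parallel to $m_k$. Put $m=\sum_km_k$ and $M=\sum_kM_k$. Then $m_k=c_km$ with $c_k\in(0,1)$ and $\sum_kc_k=1$, and the identity becomes
\[
g_2M_k/c_k+g_3M_{-k}/(1-c_k)=-g_4\one m^\top .
\]
Fix a nonzero $z\perp m$ and let $c_k'=z^\top M_kz/z^\top Mz$. Then
\[
\frac{c_k'}{1-c_k'}=-\frac{g_3}{g_2}\cdot\frac{c_k}{1-c_k}\qquad\text{for all }k .
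\]
Both $(c_k)$ and $(c_k')$ sum to one, so $g_3=-g_2$. Hence $g_4=0$ and $M_k=c_kM$, contradicting (C1).

Applied to $g=(0,1,-1,0)$, this argument shows that $a^w=a^b$ implies the failure of (C1). The converse is immediate.
\end{proof}

\begin{lemma}\label{lem:pilot}
Each $\check R_t$ is within $o_P(1)$ of a permutation matrix. Under (C1) and (C2), $\check\theta$ is within $o_P(1)$ of $(\beta,\Pi_0,\Pi_0)$ for a random permutation matrix $\Pi_0$. If instead $\check R_t=I+o_P(1)$ and $\check\Pi=I$ are supplied, then (C1) alone gives $\check b\to\beta$ in probability.
\end{lemma}

\begin{proof}
By Lemmas \ref{lem:lln} and \ref{lem:frame}, the first criterion divided by $n$ converges in probability, uniformly on $O_p$. Its limit is continuous. Both $Z$ and $Z'$ have support $\Delta$, so the limit vanishes exactly when $R\Delta\subset\Delta$. The only unit vectors in $\Delta$ are $e_1,\dots,e_p$, so this happens exactly for permutation matrices. Hence $\check R_t=\Pi_t+o_P(1)$ for random permutation matrices $\Pi_t$.

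Consider each of the finitely many values of $(\Pi_0,\Pi_1,\Pi)$, and put $\Pi'=\Pi_0^\top\Pi\Pi_1$. The second criterion is concave in $(b_1,b_2,b_3)$, since starred vectors sum to one. By \eqref{eq:crude} and Lemma \ref{lem:lln}, after division by $n$ it converges to
\[
Q(b,\Pi')=\E\big[\bar w_2\,\sigma(\beta,\Pi'X)^\top\log\sigma(b,X)\big].
\]
The coordinates of $\eta(b,X)$ have a nonrandom sum. So if $\eta(b,X)$ is a multiple of $\one$ on $\{\bar w_2>0\}$, it is constant there, and Lemma \ref{lem:rank} gives $b_1=b_2=b_3=0$. Also $\sigma(\beta,\Pi'X)$ is bounded away from zero. Thus $Q$ is strictly concave in $(b_1,b_2,b_3)$ and tends to $-\infty$ at infinity. By concavity, the sample maxima and maximizers converge to those of $Q$.

Gibbs' inequality gives $Q(b,\Pi')\le Q(\beta,I)$, with equality only if $\eta(b,X)-\eta(\beta,\Pi'X)$ is a constant multiple of $\one$ on $\{\bar w_2>0\}$. The linear part then gives $b_1I=\beta_1\Pi'$, so $\Pi'=I$ by (C2). Once $\Pi'=I$, Lemma \ref{lem:rank} gives $b_j=\beta_j$ for $j\le3$, using only (C1).

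Finally,
\[
\E\big[1-|Z'^*|^2\mid X\big]=\frac{\alpha_+}{1+\alpha_+}\big(1-|\sigma(\beta,X)|^2\big).
\]
The equation for $\check b_4$ is monotone, and its limit is strictly monotone with root $\beta_4$. So $\check b_4\to\beta_4$ in probability.
\end{proof}

\begin{lemma}\label{lem:info}
Fix $(\beta,\nu)$ satisfying (C1) and (C2). The matrices \eqref{eq:IL} satisfy $0\prec I_2\preceq I_3\preceq\cdots$. As $L\to\infty$,
\[
h^\top I_Lh\ \uparrow\ \begin{cases}h^\top I_*h<\infty,&h\in\mathcal H_*,\\ \infty,&h\notin\mathcal H_*,\end{cases}
\]
and the $\R^4$ block of $I_L^{-1}$ decreases to $\Sigma_*$. Under (C1) alone, the $\R^4$ blocks of $I_L$, $L\ge2$, are positive definite and increase to $I_{\rm or}$.
\end{lemma}

\begin{proof}
\emph{Positivity.} Suppose $h^\top I_2h=0$. Then on $\{\bar w_2>0\}$ the mean and covariance of the response have zero derivative in the direction $h$. Let $\sigma\in\R^p$ have coordinates $\alpha_j/\alpha_+$, let $v=(1+\alpha_+)^{-1}$, and use dots for derivatives. The mean is $R_1^\top\sigma$ and the covariance is $vR_1^\top(\diag\sigma-\sigma\sigma^\top)R_1$. Therefore
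\[
\dot\sigma=\Omega_1\sigma,\qquad\dot v(\diag\sigma-\sigma\sigma^\top)+v\{\diag\dot\sigma+(\diag\sigma)\Omega_1-\Omega_1\diag\sigma\}=0 .
\]
Multiply the $j$th diagonal entry by $\sigma_j$ and sum. Since $\sigma^\top\Omega_1\sigma=0$, we get $\dot v\sum_j\sigma_j^2(1-\sigma_j)=0$. So $\dot v=0$, then $\dot\sigma=0$, and hence $\dot\eta(h)=0$. Lemma \ref{lem:rank} gives $g=0$ and $\Omega_0=0$.

The off-diagonal entries give $(\sigma_j-\sigma_l)(\Omega_1)_{jl}=0$. The function $\log(\sigma_j/\sigma_l)$ has linear part $\beta_1(z_j-z_l)\ne0$, so $\Omega_1=0$. For $h=(g,0,0)$, condition (C2) was not used.

\emph{Variational formula.} Condition on $X$, and for $\varphi\in C^1(\Delta)$ define
\[
\Lambda(\varphi)=\E\big[\varphi(Z')\,\ell(g,\Omega_0,0)-\nabla\varphi(Z')^\top\Omega_1Z'\mid X\big].
\]
This is the derivative of the mean of $\varphi$ in the direction $h$. Consequently
\[
h^\top D_L^\top\Gamma_L^{-1}D_Lh=\sup_{\deg\varphi\le L}\big\{2\Lambda(\varphi)-\Var(\varphi(Z')\mid X)\big\}.
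\]
The right side increases with $L$ to a limit $\iota(h)\in[0,\infty]$. Since $\bar w_L\uparrow1$ almost surely, $h^\top I_Lh\uparrow\E\,\iota(h)$.

\emph{Directions in $\mathcal H_*$.} The vector $\alpha$ ranges over a compact subset of $(0,\infty)^{p+1}$. For $\alpha_j>2$,
\[
\E[(Z_j'^*)^{-2}\mid X]=\frac{(\alpha_+-1)(\alpha_+-2)}{(\alpha_j-1)(\alpha_j-2)}.
\]
So for $h\in\mathcal H_*$,
\begin{equation}\label{eq:dom}
\E[\ell(h)^2\mid X]\le C|h|^2\Big(1+\sum_{j\text{ soft}}\frac1{\alpha_j-2}\Big),
\end{equation}
which is integrable. The vector field $\Omega_1y$ has zero divergence. Integrate by parts on $\{y:\min_jy_j^*\ge r\}$ and let $r\downarrow0$. The boundary term is zero at a hard facet and $O(r^{\alpha_j-1})$ at a soft one. Hence $\Lambda(\varphi)=\E[\varphi(Z')\ell(h)\mid X]$. Polynomials are dense in $L^2$ of a Dirichlet law, so $\iota(h)=\E[\ell(h)^2\mid X]$. This step does not use (C2).

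\emph{Other directions.} Let $\Omega_1u_j\ne0$ for a hard facet $j$. If $\iota(h)$ is finite, then $\Lambda(\varphi)^2\le\iota(h)\E[\varphi^2\mid X]$ for all polynomials. By approximation in $C^1$, this extends to smooth $\varphi$ supported in the interior of $\Delta$. For those $\varphi$, integration by parts has no boundary term. Thus $\E[\ell(h)^2\mid X]\le\iota(h)$ in all cases.

The function $u_j^\top\Omega_1y$ does not vanish identically on facet $j$. Indeed, that facet and $u_j$ together span $\R^p$, and $u_j^\top\Omega_1u_j=0$. Integrate near a relative interior point of the facet where the function is nonzero. The other terms of $\ell(h)$ have bounded second moment there, so
\[
\E[\ell(h)^2\mid X]\ge c(\alpha_j-1)^2\int_0^cr^{\alpha_j-3}\,dr-C .
\]
By (C2), $\log\alpha_j$ is a nonzero rational function in each group, so $\alpha_j\ne1$ almost surely. Since the facet is hard, the right side has infinite expectation. Hence $\E\,\iota(h)=\infty$.

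\emph{Inverses.} For $x\in\mathcal H$ we have $x^\top I_L^{-1}x=\max_h(2x^\top h-h^\top I_Lh)$. These values decrease to a limit
\[
m_\infty\ge\max_{h\in\mathcal H_*}(2x^\top h-h^\top I_*h).
\]
The maximizers are bounded, because $I_L\succeq I_2$. By monotonicity, any limit point $h$ of the maximizers satisfies $2x^\top h-h^\top I_Lh\ge m_\infty$ for every $L$. So $h\in\mathcal H_*$, and equality holds in the display. Taking $x\in\R^4\times\{0\}\times\{0\}$ completes the proof.
\end{proof}

\subsection{Lemma for Theorem \ref{thm:lam}}

\begin{lemma}\label{lem:lan}
Let $(\beta^\circ,\nu^\circ)$ and $I^\circ$ be as in the proof of Theorem \ref{thm:lam}. For $h\in\mathcal H_*$, define $P_{n,h}$ as follows. Generate time $0$ from $\nu^\circ$. Then draw independent responses $y_i$ from the laws specified by $(\beta^\circ,I,I)\oplus n^{-1/2}h$ at the designs $X_i$. Under $P_{n,0}$,
\[
\log\frac{dP_{n,h}}{dP_{n,0}}=h^\top\Lambda_n-\tfrac12h^\top I^\circ h+o_P(1),\qquad\Lambda_n\Rightarrow N(0,I^\circ).
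\]
\end{lemma}

\begin{proof}
The denominators in $\bar X_i$ are bounded below on the support of $\nu^\circ$. Since $d\gg\log n$, Bernstein's inequality and a union bound give $\max_i|X_i-\bar X_i|=o_P(1)$. With probability tending to one, all concentration vectors therefore lie in a compact set on which $\alpha_j\ge2+c$ for every soft $j$.

Let $f_\alpha$ be the Dirichlet density, extended by zero to $\R^p$. For almost every $y$, the function $r\mapsto\sqrt{f_\alpha(e^{r\Omega_1}y)}$ is locally absolutely continuous. Indeed, its factors for hard facets are constant in $r$. Its factors for soft facets are positive powers of positive parts of analytic functions. Its derivative is the function
\[
\frac12\sqrt{f_\alpha(y)}\sum_{j\text{ soft}}(\alpha_j-1)\frac{u_j^\top\Omega_1y}{y_j^*}
\]
evaluated at $e^{r\Omega_1}y$. This derivative and the derivatives in $\alpha$ are continuous in $(\alpha,r)$ as elements of $L^2(\R^p)$, by dominated convergence and continuity of rotations in $L^2$. So the root density is continuously differentiable in $L^2$, and its first-order expansion is uniform on the compact set above.

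Condition on time $0$. Let $f_{i,h}$ be the density of $y_i$ under $P_{n,h}$. Let $\ell_i(h)$ be the score $\ell(h)$ at $(\beta^\circ,X_i,y_i)$, and put $\upsilon_i=2\{\sqrt{f_{i,h}/f_{i,0}}(y_i)-1\}$. The scores are independent and centered, with bounded moments of some order above $2$. Their average variance tends in probability to $h^\top I^\circ h$. With expectations taken conditionally, the uniform expansion gives
\[
\sum_i\E\big(\upsilon_i-n^{-1/2}\ell_i(h)\big)^2\to0,\qquad
\sum_i\E\upsilon_i=-\sum_i\big\|\sqrt{f_{i,h}}-\sqrt{f_{i,0}}\big\|_{L^2}^2\to-\tfrac14h^\top I^\circ h
\]
in probability. It follows that $\max_i|\upsilon_i|\to0$ and $\sum_i\upsilon_i^2\to h^\top I^\circ h$ in probability. Expanding the logarithm gives
\[
2\sum_i\log(1+\upsilon_i/2)=n^{-1/2}\sum_i\ell_i(h)-\tfrac12h^\top I^\circ h+o_P(1).
\]
The first term on the right is linear in $h$ and defines $\Lambda_n$. Lyapunov's theorem gives its normal limit.
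\end{proof}

\end{document}
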